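# Computational Limits on Finding Block Fragments in Binary Matrices with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping each entry of a binary matrix with probability $p<1/2$ breaks its blocks of 1s into logarithmic fragments. Sun and Nobel showed that the largest square fragment is never much larger than it is when the original matrix is all 1s. It is also never much smaller than it is when the original is all 0s. These extremes differ by the factor $\rho=\log p/\log(1-p)$. We ask whether an efficient algorithm can tell where between them a given noisy matrix lies. Assuming that 3-SAT needs almost exponential randomized time, we show that it cannot even tell the extremes apart. Thus $\rho$ is the exact threshold for polynomial-time approximation at every noise level, and quasi-polynomial time is necessary and sufficient to do better. Exact computation remains hard when every entry is within $o(1)$ of a fair coin. For square matrices we obtain the factor $\rho/2$ under the same assumption, and the optimal factor $\rho$ under an assumption on random formulas.

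## 1 Introduction

In frequent itemset mining (FIM), the rows of a binary matrix are transactions, the columns are items, and one looks for large submatrices of 1s. A basic summary of a matrix $\mathbf X$ is the side $M(\mathbf X)$ of its largest square submatrix of 1s. Computing it is the NP-hard maximum balanced biclique problem.

Sun and Nobel [20, 21] studied this statistic when one observes $\mathbf Y=\mathbf X\oplus\mathbf Z$, where $\mathbf X$ is arbitrary and $\mathbf Z$ is Bernoulli noise. They showed that $M(\mathbf Y)$ is logarithmic for every $\mathbf X$, and concluded that FIM is very sensitive to noise. Their result also has a computational side. Once noise is added, exhaustive search takes only quasi-polynomial time, and $M(\mathbf Y)$ can be estimated within a constant factor without reading the data. Noise therefore removes much of the difficulty of the problem. This paper asks how much remains.

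Our first question is whether reading the data helps. We show that, for efficient algorithms and worst-case $\mathbf X$, it does not improve the approximation factor. The same holds for finding a large fragment: when transactions greatly outnumber items, no efficient method has an asymptotically better guarantee than simply taking the first few items.

The second question is whether the difficulty disappears under very heavy noise. We show that exact computation stays hard even when the noise level tends to $1/2$ at a polylogarithmic rate.

The third question concerns square matrices, the main setting of [20]. There our worst-case bound is within a factor of two of optimal, and we close the gap under an average-case hypothesis. All of our lower bounds are conditional, as they must be while P versus NP is open.

### 1.1 Overview

Section 2 describes the model and what elementary algorithms achieve. Section 3 states and proves the main theorem, and discusses earlier work. Section 4 treats square matrices. Three lemmas are proved in the Appendix.

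## 2 Fragments in Noisy Matrices

### 2.1 Noise Model

Let $\mathbf X$ be an $m\times n$ binary matrix. By transposing, we may assume $n\le m$. Let $\mathbf Z\sim\mathrm{Bern}(p)$, meaning that its entries are independent Bernoulli($p$) variables, and let $\mathbf Y=\mathbf X\oplus\mathbf Z$ be the entrywise sum modulo 2. Unless stated otherwise, $p\in(0,1/2)$ is a fixed rational number. Put
$$b=\frac1p,\qquad b'=\frac1{1-p},\qquad \lambda=\frac{1-p}{p},\qquad \rho=\frac{\log b}{\log b'}>1 .$$
We write "whp" for "with probability tending to one". We identify a binary matrix with the bipartite graph whose edges are its 1s.

**Definition:** A randomized algorithm *estimates $M(\mathbf Y)$ within a factor $r$* if, for every $\mathbf X$ with $m$ sufficiently large, its output $\hat M$ on input $\mathbf Y$ satisfies $P\{\hat M\le M(\mathbf Y)\le r\hat M\}\ge 2/3$. The probability is over the noise and the algorithm's coins.

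All lower bounds below remain valid if the algorithm is also given $\mathbf X$.

### 2.2 Elementary Algorithms

Estimates of the following type are standard [18, 21]. We need one that is uniform over shapes, so a proof is included in the Appendix.

**Lemma 1** *Let $\mathbf Z\sim\mathrm{Bern}(1/\beta)$ be $m\times n$, with $\log_\beta m\le n\le m$. Then whp $M(\mathbf Z)\ge\log_\beta(mn)-O(\log\log m)$. Moreover, for $k=\lfloor\log_\beta(m/\log^2m)\rfloor$, whp the first $k$ columns contain a $k\times k$ submatrix of 1s. Both statements are uniform for $\beta$ in compact subsets of $(1,\infty)$.*

**Proposition 1** *If $n\ge\log_bm$, then for every $\mathbf X$, whp*
$$\log_b(mn)-O(\log\log m)\ \le\ M(\mathbf Y)\ \le\ \log_{b'}(mn).\tag{1}$$
*For all shapes, $M(\mathbf Y)$ can be computed whp in time $m^{O(\log m)}$, and estimated within any fixed factor $r>\rho$ in polynomial time.*

**Proof:** The matrix $\mathbf Y$ stochastically dominates a $\mathrm{Bern}(p)$ matrix, so Lemma 1 gives the lower bound. For $k=\lceil\log_{b'}(mn)\rceil$, the expected number of $k\times k$ submatrices of 1s is at most $(mn(1-p)^k)^k/k!^2\le 1/k!^2$. This gives the upper bound, which is a version of Proposition 4 of [20].

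If $n<\log_bm$, one computes $M(\mathbf Y)$ by examining all $2^n\le m$ sets of columns. Otherwise (1) applies. Examining column sets in order of size then finds $M(\mathbf Y)$ in time $m^{O(\log m)}$, and $\hat M=r^{-1}\log_{b'}(mn)$ is an estimate within a factor $r$. ∎

The two ends of (1) are attained asymptotically by $\mathbf X=\mathbf 0$ and, when $n\ge\log_{b'}m$, by $\mathbf X=\mathbf 1$. They can be far apart: $\rho\approx7.2$ for $p=0.2$, and $\rho\approx58$ for $p=0.05$.

## 3 Hardness of Estimation and Search

### 3.1 Main Result

**Hypothesis A:** For no $c<1$ can a randomized algorithm decide the satisfiability of 3-CNF formulas with $s$ clauses in time $2^{O(s^c)}$ with error probability at most $1/3$.

This is the randomized form of Manurangsi's Almost-Exponential Time Hypothesis [15]. We do not use the stronger Exponential Time Hypothesis or its gap version, which are reported in [15] to have been refuted.

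**Definition:** For $\kappa>0$, define the events
$$\mathrm{High}:\ M(\mathbf Y)\ge\log_{b'}(mn)-(\log m)^{1-\kappa},\qquad \mathrm{Low}:\ M(\mathbf Y)\le\log_{b}(mn)+(\log m)^{1-\kappa}.$$
An algorithm answering "high" or "low" *errs* if it says "low" while High holds, or "high" while Low holds. It *separates* the events if, for every $\mathbf X$ with $m$ sufficiently large, it errs with probability at most $1/3$.

**Theorem 1** *Assume Hypothesis A. Let $0<\gamma<1/4$, and let $\kappa>0$ be rational with $(\frac45+9\kappa)(1+\gamma)<1$. No randomized algorithm with running time $m^{(\log m)^\gamma}$ separates High from Low, even on matrices with $\log n\le(\log m)^{1-\kappa}$. The same holds if $p=p(m)<1/2$ is a rational sequence that is bounded away from zero and computable in time polynomial in $m$.*

**Corollary 1** *Under the conditions of Theorem 1, no algorithm with that running time can do any of the following on those matrices:*

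*(a) estimate $M(\mathbf Y)$ within a fixed factor $r<\rho$;*

*(b) for fixed $\epsilon>0$, return a square submatrix of 1s of side at least $(1+\epsilon)\log_bm$ whenever High holds, failing with probability at most $1/3$;*

*(c) compute $M(\mathbf Y)$ with probability $2/3$ when $p=\frac12-1/\lceil(\log_2m)^{\kappa/2}\rceil$.*

**Proof:** Each task would separate High from Low. In (a), the ratio of the two thresholds tends to $\rho$. In (b), no such square exists under Low. In (c), $\log_{b'}(mn)-\log_b(mn)$ has order $(\log m)^{1-\kappa/2}$, so the two events are disjoint. ∎

Proposition 1 and part (a) identify $\rho$ as the approximation threshold. By Lemma 1, a square of side $(1-o(1))\log_bm$ can be read off the first columns of $\mathbf Y$, so part (b) is also sharp.

Independent flips of a worst-case input form the discrete smoothed model of Spielman and Teng [19]. Manthey and Plociennik [14] gave approximation algorithms for independent sets in this model. Bennett *et al.* [3] proved that independent set and coloring remain NP-hard after random edge deletions. Deletions preserve the solutions of those problems, whereas the noise here destroys them. We know of no earlier hardness result for $M(\mathbf X\oplus\mathbf Z)$ at constant noise.

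Without noise, hardness of approximating bicliques is known under several assumptions [6, 9, 10, 16, 17]. A gap in $M(\mathbf X)$ does not by itself give a gap in $M(\mathbf Y)$. A square block of side $m^{o(1)}$ leaves fragments of side $o(\log m)$. On the other hand, a block with $m$ rows and $O(\log m)$ columns can already raise $M(\mathbf Y)$ to about $\log_{b'}m$. Our reduction therefore produces either a block of area $(mn)^{1-o(1)}$, or a matrix so sparse at logarithmic scale that it has almost no effect on $M(\mathbf Y)$.

The first stage of the reduction is a form of birthday repetition [1, 4]. It follows the subset constructions of Feige and Kogan [10] and Manurangsi [15], with random subsampling as in Chalermsook *et al.* [6]. The second stage treats edges as items, as in the usual passage from dense subgraphs to minimum unions [7], and uses random vertex sets as transactions. This second stage stretches the gap across the whole interval (1).

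### 3.2 Disjointness Matrices

We use two published results. The first is the nearly linear PCP theorem of Dinur [8].

**Fact 1:** There are a constant $\eta\in(0,1/8)$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $s'\le s(\log s)^{O(1)}$ clauses, with the following property. Satisfiable formulas have satisfiable images. In the image of an unsatisfiable formula, no assignment satisfies more than $(1-8\eta)s'$ clauses.

By repeating clauses and literals, we may assume that $s'\ge s$ and that every clause has three literals. Form a graph $F$ on the literal occurrences, joining two of them if they lie in the same clause or contradict each other. Add $s'$ isolated vertices. Then $F$ has $w=4s'$ vertices. Its independence number is $w/2$ in the satisfiable case, and at most $(\frac12-2\eta)w$ otherwise.

The second result is Theorem 1.5 of Chakraborti *et al.* [5].

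**Fact 2:** There is a constant $C$ such that, for positive integers $d\le v/2$, every graph with $v$ vertices and average degree at least $Cd\log(v/d)$ has a nonempty $d$-regular subgraph.

**Definition:** Let $S$ and $T$ be random subsets of a $w$-element set $W$, and put
$$\theta=\max_{A\subseteq W}\ P(S\subseteq A)\,P(T\cap A=\emptyset).$$
Take mutually independent copies $S_1,\dots,S_N$ of $S$ and $T_1,\dots,T_N$ of $T$. The *disjointness matrix* $\mathbf H_N(S,T)$ has a 1 in position $(i,j)$ exactly when $S_i\cap T_j=\emptyset$.

The next two lemmas are proved in the Appendix. Lemma 2 shows that $\theta$ controls the appearance of every regular pattern of 1s. Lemma 3 links $\theta$ to satisfiability.

**Lemma 2** *Let $\Gamma$ be a $d$-regular bipartite graph on $a$ given rows and $a$ given columns. Then $P\{\Gamma\subseteq\mathbf H_N(S,T)\}\le(2^{w/d}\theta)^a$.*

**Lemma 3** *Let $W$ be the vertex set of $F$, and let $1\le\ell\le w$. Let $T$ be the set of vertices seen in $\ell$ independent uniform draws from $W$. Generate $S$ in the same way, but replace it by $W$ if it contains an edge of $F$.*

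*(i) In the satisfiable case, some $A$ has $P(S\subseteq A)=P(T\cap A=\emptyset)=2^{-\ell}$.*

*(ii) In the unsatisfiable case, $\theta\le2\cdot4^{-\ell}e^{-\Delta}$, where $\Delta=\eta^2\ell^2/(32w)$.*

### 3.3 The Reduction

**Proof of Theorem 1:** Given a formula, construct $F$ and set
$$d=\lceil w^{2/5}\rceil,\quad h=\lceil w^\kappa\rceil,\quad \ell=d^2h,\quad q=dh^5,\quad \mu=d^2h^9,\quad N=2^{\ell+1}q .$$
The choice of $\kappa$ gives $\ell\le\mu=o(w)$. We assume throughout that $w$ is large.

*Step 1: an auxiliary graph.* Let $\mathbf H=\mathbf H_N(S,T)$, with $S,T$ as in Lemma 3.

In the satisfiable case, take $A$ from Lemma 3(i). The number of $i$ with $S_i\subseteq A$ is binomial with mean $2q$, and so is the number of $j$ with $T_j\cap A=\emptyset$. Hence whp $\mathbf H$ contains the complete bipartite graph $K_{q,q}$.

In the unsatisfiable case, note that there are at most $a^{ad}$ bipartite $d$-regular graphs on $a+a$ given vertices. By Lemmas 2 and 3, the expected number of $d$-regular subgraphs of $\mathbf H$ with at most $w$ vertices on each side is at most
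$$\sum_{a=d}^{w}\big(N^2w^d2^{w/d}\theta\big)^a\le\sum_{a\ge1}\big(8q^2w^d2^{w/d}e^{-\Delta}\big)^a .$$
This tends to zero, since $\Delta$ has order $w^{3/5+2\kappa}$ while $\log(8q^2w^d2^{w/d})=O(w^{3/5})$. By Fact 2, whp every subgraph on $v\le w$ vertices therefore has at most $dhv$ edges. (For $v<2d$ this is trivial.) Consequently, whp,
$$\text{any } j\le w/2 \text{ distinct edges of }\mathbf H\text{ cover at least } j/(dh)\text{ vertices.}\tag{2}$$

*Step 2: the matrix.* Let $m=2^\mu$ and $n=N^2$, so that $\log n=O(\mu/h)$. Index the columns of $\mathbf X$ by the positions $e$ of $\mathbf H$. Independently for each row $t$, form a set $V_t$ by including each of the $2N$ vertices of $\mathbf H$ independently with probability $\pi=2^{-dh^3}$. Put $x_{t,e}=1$ exactly when $e$ is an edge of $\mathbf H$ with both ends in $V_t$. Finally, draw independent noise and set $\mathbf Y=\mathbf X\oplus\mathbf Z$.

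*Step 3: the satisfiable case.* Condition on $\mathbf H$ and fix a copy of $K_{q,q}$. Each $V_t$ contains its vertices with probability $\pi^{2q}=m^{-2/h}$. So whp $\mathbf X$ has a block of 1s with $\lfloor m^{1-2/h}/2\rfloor$ rows and $q^2=h\mu\ge\log_{b'}m$ columns. Given $\mathbf X$, the corresponding submatrix of $\mathbf Y$ is $\mathrm{Bern}(1-p)$. By Lemma 1, whp
$$M(\mathbf Y)\ge\log_{b'}m-O(\mu/h)=\log_{b'}(mn)-O(\mu/h).\tag{3}$$

*Step 4: the unsatisfiable case.* Condition on a graph $\mathbf H$ satisfying (2). The rows of $\mathbf Y$ are then independent. Put $j=\mu/h$ and $k=\lceil\log_b(4mn\lambda^j)\rceil$. Since $\lambda<b$, $b>2$ and $n\le m$,
$$k\le\log_b(mn)+j+3\le3\mu .$$

Fix $k$ columns and a row $t$. If $\mathbf X$ has at least $j$ ones in these positions, then $V_t$ contains the ends of some $j$ edges among the chosen columns. By (2), this has probability at most
$$2^k\pi^{j/(dh)}=2^{k-h\mu}\le p^k .$$
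If $\mathbf X$ has $i<j$ ones there, then $\mathbf Y$ is all 1s there with conditional probability $p^k\lambda^i$. So row $t$ of $\mathbf Y$ is all 1s on the chosen columns with probability at most $2p^k\lambda^j$.

The expected number of $k\times k$ submatrices of 1s in $\mathbf Y$ is therefore at most $(2mn\,p^k\lambda^j)^k\le2^{-k}$. Hence whp
$$M(\mathbf Y)\le\log_b(mn)+\mu/h+3.\tag{4}$$

*Step 5: conclusion.* Since $\mu=o(w)$, we have $\mu/h=o((\log m)^{1-\kappa})$. Thus $\mathbf X$ has the required shape, (3) implies High, and (4) implies Low. All estimates are uniform for $p<1/2$ bounded away from zero.

The construction takes time polynomial in $m$. A separating algorithm would therefore decide satisfiability with error $1/3+o(1)$ in time
$$\exp\big(O(w^{(4/5+9\kappa)(1+\gamma)})\big)\le2^{O(s^c)}$$
for some $c<1$. A majority vote over three independent runs brings the error below $1/3$, contradicting Hypothesis A. ∎

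## 4 Square Matrices

### 4.1 Bounds under Hypothesis A

**Theorem 2** *Assume Hypothesis A, and consider $n\times n$ matrices. No randomized algorithm with running time $n^{(\log n)^\gamma}$ estimates $M(\mathbf Y)$*

*(a) within a fixed factor $r<\rho/2$, if $0<\gamma<1/4$;*

*(b) within the factor $1+(\log n)^{-\delta}$, if $0<\gamma<\min\{\delta,1/3\}$.*

Part (a) has content when $\rho>2$, that is, when $p<(3-\sqrt5)/2\approx0.382$. Part (b) shows that exact computation is hard on square matrices at every fixed noise level.

**Proof:** (a) Pad the matrix of Section 3.3 with zero columns until it is $m\times m$. Step 3 still gives $M(\mathbf Y)\ge(1-o(1))\log_{b'}m$ in the satisfiable case. Step 4 applies unchanged with $n=m$, and gives $M(\mathbf Y)\le(2+o(1))\log_bm$ in the unsatisfiable case. The ratio of these bounds tends to $\rho/2$, and we conclude as in Step 5.

(b) Choose a rational $\gamma'$ with $\gamma<\gamma'<\min\{\delta,1/3\}$. Apply Lemma 3 with $\ell=\lceil w^{1/(1+\gamma')}\rceil$, and put $d=\lceil\sqrt w\rceil$. Then $\Delta$ has order $\ell^{1-\gamma'}$, and $\sqrt w\log w=o(\Delta)$ because $\gamma'<1/3$. Fix an integer $L>16\log b'/\log\lambda$, let $n=2^{(L+1)\ell}$, and take $\mathbf X=\mathbf H_n(S,T)$. Define
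$$k_0=\log_{b'}(n^24^{-\ell}),\qquad k=\Big\lceil k_0-\frac{\Delta}{4\log b'}\Big\rceil,\qquad\psi=4^{-\ell}e^{-\Delta/2}.$$

In the satisfiable case, whp $\mathbf X$ has a square block of side $n2^{-\ell-1}$. By Lemma 1, whp $M(\mathbf Y)\ge k_0-O(\log\ell)$.

In the unsatisfiable case, $k\sim L\ell\log_{b'}4$, and for large $w$ we have
$$d\le k/8,\qquad k^{d+2}2^{w/d}\theta\le\psi,\qquad\lambda^{-k/16}\le\psi.\tag{5}$$
Fix a $k\times k$ set of positions. Let $z$ be the number of zeros of $\mathbf X$ in it, and let $J=\lfloor4z/k\rfloor$. At most $J$ of its rows and $J$ of its columns have more than $k/4$ zeros.

Suppose $J=j\le k/4$. Delete exactly $j$ rows and $j$ columns, including all those with more than $k/4$ zeros. The remaining graph has $a=k-j$ vertices on each side and minimum degree at least $a-k/4\ge a/2+d$. By Hall's theorem, minimum degree $a/2$ guarantees a perfect matching. Extracting $d$ perfect matchings in succession gives a spanning $d$-regular subgraph. There are at most $k^{2a}k^{ad}$ possibilities for this subgraph, so Lemma 2 and (5) give
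$$P(J=j)\le\psi^{k-j}\qquad(0\le j\le k/4).$$

By (5), we always have $\lambda^{-z}\le\psi^{4J}$. Hence
$$E\lambda^{-z}\le\sum_{0\le j\le k/4}\psi^{k+3j}+\psi^k\le k\psi^k.$$
Given $\mathbf X$, the chosen positions of $\mathbf Y$ are all 1s with probability $(1-p)^{k^2}\lambda^{-z}$. So the expected number of $k\times k$ submatrices of 1s is at most
$$k\big(n^2\psi(1-p)^k\big)^k\le k\,e^{-k\Delta/4}\to0,$$
and whp $M(\mathbf Y)<k$.

The two cases differ by a factor $1+\Omega(\ell^{-\gamma'})$, which eventually exceeds $1+(\log n)^{-\delta}$. An estimator would decide satisfiability in time $\exp(O(w^{(1+\gamma)/(1+\gamma')}))$, contradicting Hypothesis A. ∎

### 4.2 The Optimal Factor

A $K$-AND formula is a list of clauses, each a conjunction of $K$ literals. A random formula of density $D$ has $v$ variables and $Dv$ clauses, with all literals independent and uniform. An algorithm *$\alpha$-refutes* at density $D$ if it does both of the following:

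- it answers "typical" with probability at least $2/3$ on a random formula;
- it answers "exceptional" with probability at least $2/3$ on every formula of that size in which a fraction $2^{-\alpha K}$ of the clauses can be satisfied simultaneously.

**Hypothesis B:** For every $\alpha>0$ there is a $K$ such that, for every integer $D$ and every $c<1$, no algorithm $\alpha$-refutes $K$-AND formulas at density $D$ in time $2^{O(v^c)}$.

Polynomial-time hypotheses of this kind go back to Feige [9] and were used by Alon *et al.* [2]. The almost exponential time bound is a strengthening, and we regard Hypothesis B as less secure than Hypothesis A. Playing clauses against literals, as we do below, is also Feige's idea.

**Theorem 3** *Assume Hypothesis B, and let $r<\rho$ and $0<\gamma<1$. No randomized algorithm with running time $n^{(\log n)^\gamma}$ estimates $M(\mathbf Y)$ within a factor $r$ on $n\times n$ matrices.*

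This matches both the factor and, up to $o(1)$ in the exponent of $\log n$, the running time in Proposition 1.

**Proof:** Choose $\epsilon\in(0,1)$, with $1/\epsilon$ an integer, such that $\rho(2-2\epsilon)/(2+\epsilon)>r$. Let $L=L(p,\epsilon)$ be a large constant, specified below. Put $\sigma=2^{-L/\epsilon}$, and choose an integer $B\ge2L/(\sigma\epsilon)$. Take $K$ from Hypothesis B with $\alpha=1/B$, and then take $D$ large.

Given a formula, let $W$ be its set of $w=2v$ literals. Put $u=\lceil\sqrt w\rceil$ and $n=2^{Ku/\epsilon}$. Let $S$ be the union of $Bu$ clauses drawn independently and uniformly from the formula. Let $T$ be the set of $Ku$ independent uniform literals. Take $\mathbf X=\mathbf H_n(S,T)$.

Suppose an assignment satisfies a fraction $2^{-K/B}$ of the clauses, and let $A$ be its set of true literals. Then $P(S\subseteq A)$ and $P(T\cap A=\emptyset)$ are both at least $2^{-Ku}=n^{-\epsilon}$. So whp $\mathbf X$ has a square block of side $n^{1-\epsilon}/2$. By Lemma 1, whp $M(\mathbf Y)\ge(2-2\epsilon-o(1))\log_{b'}n$.

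Now suppose the formula is random. If $|A|\ge(1-\sigma)w$, then $P(T\cap A=\emptyset)\le\sigma^{Ku}=n^{-L}$. A smaller set $A$ contains a random clause with probability at most $e^{-\sigma K}$. For $D$ large, Hoeffding's inequality and a union bound over at most $4^v$ sets show that whp every such $A$ contains at most a fraction $e^{-\sigma K/2}$ of the clauses. In that event $P(S\subseteq A)\le e^{-\sigma KBu/2}\le n^{-L}$. So whp the formula has $\theta\le n^{-L}$, and we condition on such a formula.

Let $k=\lceil(2+\epsilon)\log_bn\rceil$ and fix a $k\times k$ set of positions. Suppose $\mathbf X$ has at least $\epsilon k^2/4$ ones there. By Fact 2 they contain a $d$-regular subgraph with $d=\lceil c_\epsilon k\rceil$, where $c_\epsilon>0$ depends only on $\epsilon$. There are at most $2^{k^2}$ candidates for this subgraph, each with at least $d$ vertices on each side.

Since $w\le(\log_2n)^2$, we can choose $L$, depending only on $p$ and $\epsilon$, so that
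$$2^{k^2+w}n^{-Ld}\le p^{k^2}.$$
Then $2^{w/d}\theta\le1$, and Lemma 2 bounds the probability of at least $\epsilon k^2/4$ ones by $2^{k^2}(2^{w/d}\theta)^d\le p^{k^2}$. The chosen positions of $\mathbf Y$ are thus all 1s with probability at most
$$p^{k^2}+p^{k^2}\lambda^{\epsilon k^2/4}\le2p^{(1-\epsilon/4)k^2}.$$
As $(1-\epsilon/4)(2+\epsilon)>2$, a union bound over at most $n^{2k}$ sets of positions gives $M(\mathbf Y)<k$ whp.

An estimate within a factor $r$ distinguishes the two cases. After a majority vote over three runs, it $\alpha$-refutes in time $2^{O(v^{(1+\gamma)/2})}$, contradicting Hypothesis B. ∎

## 5 Conclusion

Noise makes the largest square of 1s computable in quasi-polynomial time and predictable within the factor $\log p/\log(1-p)$. Under Hypothesis A, no polynomial-time algorithm improves on that factor. The probabilistic bounds for the all-zero and all-one matrices are then essentially all that can be efficiently determined about $M(\mathbf Y)$ in general.

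Two gaps remain under Hypothesis A alone. For square matrices, the threshold is located only between $\max\{1,\rho/2\}$ and $\rho$. The exponent of $\log m$ in the optimal running time is located only between $1/4$ and $1$. Theorem 3 indicates that the upper value is correct in both cases.

## 6 Appendix

**Proof of Lemma 1:** For $k=\lfloor\log_\beta(m/\log^2m)\rfloor$, the number of rows that are all 1s on the first $k$ columns is binomial with mean at least $\log^2m$. It is therefore at least $k$ whp. This proves the second statement, and also the first when $n<\log^4m$.

Suppose $n\ge\log^4m$, and now let $k=\lfloor\log_\beta(mn/\log^8m)\rfloor$. Choose $x\in[0,1]$ with $\beta^{kx}\le m/\log^4m$ and $\beta^{k(1-x)}\le n/\log^4m$. Let $U$ count the $k\times k$ submatrices of 1s. Then $EU^2/(EU)^2=E\beta^{IJ}$, where $I$ and $J$ are the row and column overlaps of two independent uniform $k\times k$ index sets.

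The variables $I$ and $J$ are independent, with $P(I=i)\le(k^2/m)^i$ and $P(J=j)\le(k^2/n)^j$. Since $ij\le k\min\{i,j\}\le kxi+k(1-x)j$ for $i,j\le k$,
$$E\beta^{IJ}\le1+\sum_{i,j\ge1}\big(k^2/\log^4m\big)^{i+j}=1+o(1).$$
Hence $U>0$ whp. ∎

The proof of Lemma 2 uses the generalized Hölder inequality of Finner [11]. It is Lubetzky and Zhao's argument [13] for the Galvin–Tetali inequality [12], followed by a sum over subsets as in [15].

**Fact 3:** Let $f_1,\dots,f_a$ be nonnegative functions of a family of independent random variables, each variable being an argument of exactly $d$ of the functions. Then $E\prod_if_i\le\prod_i(Ef_i^d)^{1/d}$.

**Proof of Lemma 2:** Write $f(A)=P(S\subseteq A)$ and $g(A)=P(T\cap A=\emptyset)$. For each row $i$ of $\Gamma$, let $A_i$ be the complement of the union of the $d$ sets $T_j$ with $(i,j)\in\Gamma$. Conditioning on the $T_j$ and applying Fact 3,
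$$P\{\Gamma\subseteq\mathbf H_N(S,T)\}=E\prod_if(A_i)\le\prod_i\big(Ef(A_i)^d\big)^{1/d}.$$
The event $A_i=A$ requires $d$ independent copies of $T$ to miss $A$. Thus $Ef(A_i)^d\le\sum_Ag(A)^df(A)^d\le2^w\theta^d$, and the lemma follows. ∎

**Proof of Lemma 3:** For (i), let $A$ be an independent set of size $w/2$.

For (ii), the set $A=W$ contributes zero to $\theta$, since $T$ is nonempty. Let $A$ be a nonempty proper subset, and put $x=|A|/w$. Let $\varphi(i)$ be the probability that $i$ uniform draws from $A$ form an independent set. Then
$$P(S\subseteq A)\,P(T\cap A=\emptyset)=\big(x(1-x)\big)^\ell\varphi(\ell).$$

*Case 1:* Suppose $x\le\frac12-\eta$. The product is at most $4^{-\ell}(1-4\eta^2)^\ell\le4^{-\ell}e^{-\Delta}$.

*Case 2:* Suppose $x>\frac12-\eta$. The vertices of $A$ missed by a maximal matching in $A$ form an independent set, so that matching has at least $\eta w/2$ edges. Make $\nu$ draws from $A$, where $\nu$ is Poisson with mean $\ell/2$. The vertices of $A$ are then seen independently, each with probability at least $1-e^{-\ell/(2w)}\ge\ell/(4w)$. Therefore
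$$E\varphi(\nu)\le\Big(1-\frac{\ell^2}{16w^2}\Big)^{\eta w/2}\le e^{-\Delta}.$$
Since $\varphi$ is nonincreasing and $P(\nu\le\ell)\ge1/2$, we have $\varphi(\ell)\le2e^{-\Delta}$. Together with $x(1-x)\le1/4$, this proves (ii). ∎
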